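# The Price of Covariates Missing at Random in a Single Index Model without Complete Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a study records many covariates, a small chance of missing each one can leave no complete cases. We study the single index model in this situation. The mechanism may be any missing-at-random (MAR) mechanism under which each covariate is missing with conditional probability at most $\varepsilon$. We assume standard normal errors and $p$ independent sub-Gaussian covariates with known laws, one of which has a positive density and a coefficient bounded away from zero. The link has $\beta$ bounded derivatives and a slope bounded away from zero. When $\varepsilon p\ge1$, and under a standard prior mass condition on this smoothness class, the posterior of the index contracts at the rate $\sqrt{p/n}+\varepsilon^{(\beta+1)/2}$, up to logarithms. The corresponding rate for the regression function, in truncated $L_2$ distance, is $\sqrt{p/n}+\varepsilon^{\beta/2}$. For one normal and $p-1$ binary covariates, with $p\asymp n^a$, $\varepsilon\asymp n^{-b}$ and $0\le b<a<1$, both rates are minimax up to factors $n^{o(1)}$, even if the mechanism is known. In the same model with $\varepsilon\le 1/4$, the index is estimable at the rate $\sqrt{p/n}$ when covariates are missing completely at random. For fixed $\varepsilon$, weakening that assumption to MAR therefore replaces the parametric rate by one slower than every power of $n$.

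**MSC 2020 subject classifications:** Primary 62D10; secondary 62G08, 62C20, 62F15.

**Keywords:** Efron–Stein inequality, ignorability, minimax rate, nonmonotone missingness, posterior contraction.

## 1 Introduction

Many biomedical and environmental studies relate a response $Y$ to a long vector $X=(X_1,\dots,X_p)$ of covariates. The Single Index Model (SIM) assumes that $E(Y\mid X)=f(\alpha^{\mathrm T}X)$, with an unknown link $f$ and an unknown index vector $\alpha$ (Stoker, 1986; Ichimura, 1993). The index is usually the main target, because its entries compare the effects of the covariates. Long covariate vectors are rarely recorded in full. If each of 500 covariates is lost independently with probability 2%, about four subjects in 100,000 are complete cases.

Frequentist methods for the SIM with Missing-At-Random (MAR) covariates reweight the complete cases (Xue, 2013; Guo et al., 2015). Dhara et al. (2020) proposed a Bayesian analysis that integrates the missing covariates out of the likelihood, so that incomplete cases also contribute. Their convergence theorems concern the regression function with fully observed covariates, and they name a parametric rate for the index as the next problem. Their work raises a question that joins these two themes. Can the incomplete cases alone determine the index at the parametric rate?

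The closest theory falls into three groups.

(a) Sharp results for regression with many incomplete covariates mostly assume that they are Missing Completely At Random (MCAR). Examples are Loh and Wainwright (2012), Risebrow and Berrett (2026) and Ray Choudhury et al. (2026).

(b) Chérief-Abdellatif and Näf (2026) prove posterior contraction under general nonmonotone MAR, including Gaussian regression with a known covariate law. Zou et al. (2026) treat sieve maximum likelihood. This line of work recovers the full-data law through a lower bound $c_0$ on the probability of a complete case, and the rate of Zou et al. carries the factor $c_0^{-1/2}$. With many covariates, $c_0$ can be exponentially small or zero.

(c) Ma et al. (2024) and Verchand et al. (2026) obtain slow minimax rates in contamination models, where missingness may depend on unobserved values.

We stay within MAR and assume nothing about complete cases. In Section 2, we describe the model. The only quantitative condition on the mechanism is that each covariate is missing with conditional probability at most $\varepsilon$. The covariates are independent with known laws, and one continuous covariate has a coefficient bounded away from zero.

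In Section 3, we state the results for an increasing link with $\beta$ bounded derivatives. Missingness adds at most $\varepsilon^{\beta/2}$ to the posterior rate for the regression function and $\varepsilon^{(\beta+1)/2}$ to the rate for the index, with constants free of $p$. For one normal and many binary covariates, we show that neither exponent can be improved. Under MCAR the added term for the index is absent. Thus two classes of mechanisms that lead to the same posterior formula (Rubin, 1976) have different minimax rates. We are not aware of an earlier published separation of this kind for a regression index.

In Section 4, we explain the mechanism behind the lower bound. Robins and Gill (1997) and Gill et al. (1997) showed that some MAR mechanisms cannot be generated by revealing variables one at a time. Our construction exploits this generality of MAR. Section 5 discusses the limits of the results, and all proofs are in the Supplementary Material.

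## 2 Bayesian Method for SIM with Missing Covariates

The full data are $n$ independent copies of $(X,Y)$, where $2\le p\le n$ and
$$Y=g(X)+e,\qquad g(x)=f(\alpha^{\mathrm T}x),\tag{2.1}$$
with $e\sim \mathrm N(0,1)$ independent of $X$. We write $\phi$ for the standard normal density. Fix an integer $\beta\ge1$ and a constant $L\ge2$. The following assumptions hold throughout.

**Covariates.** The $X_j$ are independent with known laws, mean 0, variance 1 and $E\exp(X_j^2/L^2)\le2$. The covariate $X_1$ has a fixed positive continuous density $\chi$ on $\mathbb R$. The others may be discrete or continuous. We write $\nu$ for the law of $X$ and $\|\cdot\|_q$ for the norm of $L_q(\nu)$.

**Parameters.** The pair $\theta=(f,\alpha)$ belongs to
$$\Theta=\Big\{(f,\alpha): f\in C^\beta(\mathbb R),\ |f(0)|\le L,\ \max_{1\le k\le\beta}\sup|f^{(k)}|\le L,\ \|\alpha\|=1,\ \alpha_1\ge\tfrac12\Big\}.$$
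Let $\Theta^\uparrow$ be the subset where $\inf f'\ge1/L$. The true parameter is $\theta_0=(f_0,\alpha_0)$, with regression function $g_0$.

**Missingness.** For each subject we see $(S,X_S,Y)$, where $S\subset\{1,\dots,p\}$ lists the observed covariates. A mechanism $\pi$ belongs to $\mathrm{MAR}(\varepsilon)$ if the conditional probability of each pattern $S$ given $(X,Y)=(x,y)$ is a function $\pi_S(x_S,y)$ of the observed values, and
$$\sum_S\pi_S(x_S,y)=1,\qquad \sum_{S\not\ni j}\pi_S(x_S,y)\le\varepsilon\qquad\text{for all }x,y,j.\tag{2.2}$$
If $\varepsilon p\ge1$, condition (2.2) allows complete cases to have probability zero.

We use two subclasses. In $\mathrm{MCAR}(\varepsilon)$, each $\pi_S$ is constant. In $\mathrm{SEQ}(\varepsilon)$, the covariates are visited in a fixed order. Each is observed with a probability of at least $1-\varepsilon$, which may depend on $Y$ and on everything recorded so far.

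The observed-data law $P_{\theta,\pi}$ has density $\pi_S L_{\theta,S}$, where
$$L_{\theta,S}(x_S,y)=E\{\phi(y-g(X))\mid X_S=x_S\}.$$
For a prior $\Pi$ on $\Theta$, the posterior given the observed sample $D_n$ is
$$\Pi(d\theta\mid D_n)\propto\prod_{i=1}^nL_{\theta,S_i}(X_{i,S_i},Y_i)\,\Pi(d\theta).\tag{2.3}$$
It involves neither $\pi$ nor $\varepsilon$. This is the likelihood in Section 5 of Dhara et al. (2020), with the covariate law and error variance held fixed.

## 3 Theoretical Results

Let $H_\pi(\theta,\theta_0)$ be the Hellinger distance between $P_{\theta,\pi}$ and $P_{\theta_0,\pi}$. We measure the error in the regression function by
$$d(g,g_0)=\big[E\min\{1,(g(X)-g_0(X))^2\}\big]^{1/2},$$
which is equivalent to the Hellinger distance between the full-data laws. Unless stated otherwise, constants $c,C$ depend only on $\beta$, $L$ and $\chi$.

**Theorem 1.** *Under the assumptions of Section 2, let $\pi\in\mathrm{MAR}(\varepsilon)$ and $\theta,\theta_0\in\Theta$.*

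*(a) $d(g,g_0)\le C\{H_\pi(\theta,\theta_0)+\varepsilon^{\beta/2}\}$.*

*(b) If $\theta_0\in\Theta^\uparrow$, then $\|\alpha-\alpha_0\|\le C\{H_\pi(\theta,\theta_0)+\varepsilon^{(\beta+1)/2}\}$.*

*(c) If $\theta_0\in\Theta^\uparrow$, $\varepsilon\le1/4$ and $\pi\in\mathrm{MCAR}(\varepsilon)\cup\mathrm{SEQ}(\varepsilon)$, then $\|\alpha-\alpha_0\|\le CH_\pi(\theta,\theta_0)$.*

For the posterior, put
$$\delta_n=\sqrt{p\log n/n}+(\log n/n)^{\beta/(2\beta+1)}$$
and assume the prior mass condition
$$\Pi(\|g-g_0\|_4\le\delta_n)\ge\exp(-C_0n\delta_n^2).\tag{3.1}$$
This condition does not involve the mechanism. Appendix B gives one prior on $\Theta$ that satisfies it at every $\theta_0\in\Theta$.

**Theorem 2.** *Under the assumptions of Section 2, let $\Pi$ be a prior on $\Theta$ satisfying (3.1). There is $M=M(\beta,L,\chi,C_0)$ such that, for every $\pi\in\mathrm{MAR}(\varepsilon)$, each of the following sets has expected posterior probability at most $M/(n\delta_n^2)$:*

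*(a) $\{d(g,g_0)>M(\delta_n+\varepsilon^{\beta/2})\}$;*

*(b) $\{\|\alpha-\alpha_0\|>M(\delta_n+\varepsilon^{(\beta+1)/2})\}$, provided $\theta_0\in\Theta^\uparrow$;*

*(c) $\{\|\alpha-\alpha_0\|>M\delta_n\}$, under the conditions of Theorem 1(c).*

The lower bounds use the *normal–binary design*, in which $X_1\sim\mathrm N(0,1)$ and $X_2,\dots,X_p$ are independent fair signs.

**Theorem 3.** *Consider the normal–binary design. Fix $b_0>0$ and $0<\gamma\le b_0/10$. For all large $n$, whenever $\varepsilon\le n^{-b_0}$ and $\varepsilon p\ge n^{b_0}$, there are $\theta^+,\theta^-\in\Theta^\uparrow$ and a single $\pi\in\mathrm{MAR}(\varepsilon)$ such that*
$$\|\alpha^+-\alpha^-\|\ge cn^{-4\gamma}\varepsilon^{(\beta+1)/2},\qquad d(g^+,g^-)\ge c\varepsilon^{\beta/2},$$
$$\|P_{\theta^+,\pi}-P_{\theta^-,\pi}\|_{\mathrm{TV}}\le Cn^{-2}\log n.$$
*Here the constants may also depend on $\gamma$.*

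For a class $\mathcal M$ of mechanisms, define the minimax error $R_\alpha(\mathcal M)$ as the infimum of all $r$ for which some estimator satisfies $\Pr(\|\hat\alpha-\alpha\|>r)\le1/4$ for every $\theta\in\Theta^\uparrow$ and $\pi\in\mathcal M$. Define $R_g(\mathcal M)$ in the same way, using $d$.

**Theorem 4.** *Consider the normal–binary design with $p=\lfloor n^a\rfloor$ and $\varepsilon=\varepsilon_0n^{-b}$, where $0\le b<a<1$ and $0<\varepsilon_0\le1/4$. Then*
$$\begin{aligned}
R_\alpha(\mathrm{MCAR}(\varepsilon))&\asymp n^{-(1-a)/2},\\
R_\alpha(\mathrm{MAR}(\varepsilon))&=n^{-\min\{1-a,\ b(\beta+1)\}/2+o(1)},\\
R_g(\mathrm{MAR}(\varepsilon))&=n^{-\min\{1-a,\ b\beta\}/2+o(1)}.
\end{aligned}$$
*The two MAR exponents are unchanged if the estimator is given $\pi$. They are attained by the posterior (2.3), for any prior satisfying (3.1) throughout $\Theta^\uparrow$.*

In this design, Theorem 4 answers the question of Section 1. The index keeps its parametric exponent under MAR exactly when $b(\beta+1)\ge1-a$, that is, when $\varepsilon$ is at most of order $(p/n)^{1/(\beta+1)}$. The case $b=0$ is the most extreme. If each covariate is missing with probability at most 1% and $p=\lfloor n^{0.01}\rfloor$, the minimax error is of order $n^{-0.495}$ under MCAR, and no polynomial rate is possible under MAR.

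The loss is not a cost of ignoring the mechanism, since the posterior matches the exponent of the best procedure that knows it. Nor does it follow merely from dependence on the response or on observed covariates. Mechanisms in $\mathrm{SEQ}(\varepsilon)$ allow arbitrary dependence of that kind, and Theorem 2(c) has no added term.

## 4 A Missing-At-Random Mechanism That Hides the Index

This section explains the construction informally. The proof is in Appendix C.

Take the links $f^\pm(t)=t\pm A\sin(\omega t)$, with $\omega\asymp\varepsilon^{-1/2}$ and $A\asymp\omega^{-\beta}$, and two nearby indices $\alpha^\pm$. For a given pattern, the difference between the two likelihoods has two parts. A slowly varying part comes from the indices, and a larger oscillating part comes from the links. The difference therefore vanishes twice in every period. A record that lands on one of these zeros gives no evidence for either parameter.

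The mechanism chooses which covariates to delete so that the record lands very near a zero. Closeness to a zero depends only on observed values, as MAR requires. The difficulty is the first identity in (2.2). We cannot divide the pattern weights by their sum, because that sum depends on the deleted values. The weights must sum to almost exactly one without normalization.

We expand the sum in harmonics of the oscillation. Harmonics of order two and higher are removed by deleting binary covariates whose coefficients match zeros of the cosine. The first harmonic cannot be removed in this way, since that would also remove the oscillation that creates the zeros. We cancel it exactly by sometimes deleting one further covariate.

This last step determines the exponent. The further covariate is one of about $1/\varepsilon$ candidates. Each is deleted with probability of order $\varepsilon$ and can absorb a change of order $\varepsilon A$ in its coefficient. Together they hide a change of Euclidean length about $\varepsilon^{1/2}A\asymp\varepsilon^{(\beta+1)/2}$.

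## 5 Conclusion

Under the assumptions of Section 2, a Bayesian single index analysis needs no complete cases and no model for the mechanism to attain the rates of Theorem 2. In the regimes of Theorem 4, those rates have the optimal exponents, and MAR can be much harder than MCAR for the index.

Several questions remain open. The upper bounds cover independent normal covariates, but we have proved sharpness only for the normal–binary design. We have not treated correlated covariates or an unknown covariate law. The prior must be supported on a smoothness class, so Theorem 2 does not cover the Ornstein–Uhlenbeck prior of Dhara et al. (2020). For fixed $\varepsilon$, Theorem 4 excludes polynomial rates but does not decide whether uniformly consistent estimation is possible.

## Supplementary Material

### Appendix A: Proof of Theorem 1

For $h\in L_2(\nu)$, let $h_S=E(h\mid X_S)$, and let $E_j$ denote integration over $X_j$. Write $h=\sum_kh^{=k}$ for the orthogonal decomposition of Hoeffding (1948), where $h^{=k}$ collects the interactions of exactly $k$ covariates.

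Fix $y$. Let $E^y$ denote expectation when $X\sim\nu$ and $S$ is drawn with probabilities $\pi_S(X_S,y)$. Since $\pi_S$ depends on $X$ only through $X_S$, we have $E^y(h\mid S,X_S)=h_S$.

The first lemma is a conditional form of the inequality of Efron and Stein (1981). It is related in spirit to the revealment inequality of Schramm and Steif (2010).

**Lemma 1.** *If $\pi\in\mathrm{MAR}(\varepsilon)$, then $E^y(h-h_S)^2\le\varepsilon\sum_kk\|h^{=k}\|_2^2$.*

*Proof.* For fixed $S$, the Efron–Stein inequality gives
$$\operatorname{Var}(h\mid X_S)\le\sum_{j\notin S}E\{(h-E_jh)^2\mid X_S\}.$$
Multiply by $\pi_S(X_S,y)$, take expectations and sum over $S$. By (2.2),
$$E^y(h-h_S)^2\le\sum_jE\Big\{(h-E_jh)^2\sum_{S\not\ni j}\pi_S\Big\}\le\varepsilon\sum_j\|h-E_jh\|_2^2=\varepsilon\sum_kk\|h^{=k}\|_2^2.\qquad\square$$

**Lemma 2.** *For $\theta\in\Theta$, let $h_y(x)=\phi(y-g(x))$. For every integer $K\ge\beta$,*
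$$\int\sum_{k>K}\|h_y^{=k}\|_2^2\,dy\le C(K+1)^{-\beta}.$$

*Proof.* By the chain rule, the map $t\mapsto\phi(\cdot-f(t))$ from $\mathbb R$ to $L_2(dy)$ has a $\beta$th derivative of norm at most $C$. Let $X'$ be an independent copy of $X$, and let $I$ be a set of $\beta$ coordinates. The mixed difference of $h_y$ between $X_j$ and $X'_j$, over $j\in I$, has $L_2(dy)$ norm at most $C\prod_{j\in I}|\alpha_j||X_j-X'_j|$. Its average over $X'$ is $\prod_{j\in I}(\mathrm{Id}-E_j)h_y$. Hence
$$\int\sum_k\binom k\beta\|h_y^{=k}\|_2^2\,dy=\sum_{|I|=\beta}\int\Big\|\prod_{j\in I}(\mathrm{Id}-E_j)h_y\Big\|_2^2dy\le C\sum_{|I|=\beta}\prod_{j\in I}2\alpha_j^2\le C.$$
Now use $\binom k\beta\ge(k/\beta)^\beta$. $\square$

**Proof of (a).** The left sides of (a) and (b) are bounded, so for these two parts we may assume $0<\varepsilon\le1/(2\beta)$. Write $H=H_\pi(\theta,\theta_0)$ and
$$\Delta_y=\phi(y-g_0)-\phi(y-g),\qquad V(y)=E^y\Delta_{y,S}^2.$$
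Both observed likelihoods lie in $[0,\phi(0)]$, so
$$\int V(y)\,dy\le4\phi(0)H^2.\tag{A.1}$$

Let $K=\lfloor1/(2\varepsilon)\rfloor$. Split $\Delta_y=\Delta_y^{\rm lo}+\Delta_y^{\rm hi}$ into interactions of order at most $K$ and of order above $K$. Lemma 1 gives $E^y(\Delta^{\rm lo}_{y,S})^2\ge\|\Delta_y^{\rm lo}\|_2^2/2$. Since conditional expectation is a contraction,
$$\|\Delta_y\|_2\le\sqrt{2V(y)}+(1+\sqrt2)\|\Delta_y^{\rm hi}\|_2.$$
By (A.1) and Lemma 2,
$$\int\|\Delta_y\|_2^2\,dy\le C(H^2+\varepsilon^\beta).\tag{A.2}$$
For each $x$, the integral $\int\Delta_y(x)^2dy$ is a constant multiple of $1-\exp\{-(g-g_0)^2(x)/4\}$. This proves (a).

**Test functions for the index.** We compare each covariate with $X_1$ through a shift. This idea is close to those of Horowitz and Härdle (1996) and Lewbel (2000).

Choose a constant $C_1$ so large that
$$u_j(x)=(x-m_j)1\{|x|\le C_1\},\qquad m_j=E(X_j\mid|X_j|\le C_1),$$
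satisfies $Eu_j(X_j)^2\ge1/2$ for all $j$. Note that $Eu_j(X_j)=0$. Fix a smooth probability density $\eta$ supported in $[-1,1]$. For $j\ge2$ and $|\rho|\le2$, set
$$G_j^\rho=u_j(X_j)\,\eta(X_1+\rho X_j)/\chi(X_1).$$
This function vanishes unless $|X_1|\le1+2C_1$. Thus it and its derivative in $\rho$ are bounded by $C$, and $|E(G_j^\rho\mid X_1)|\le C|\rho|$. Given $X_1$, the functions for different $j$ are independent. Consequently, for any real numbers $b_j$,
$$\Big\|\sum_jb_jG_j^{\rho_j}\Big\|_2^2\le C\sum_jb_j^2\qquad\text{whenever }\sum_j\rho_j^2\le3.\tag{A.3}$$

Let $F$ have a bounded continuous derivative, and let $U$ have density $\eta$ and be independent of $X$. Substitute $U$ for $X_1+\rho X_j$ in the integral over $X_1$. Then subtract the value of $F$ at $X_j=m_j$, which is allowed because $Eu_j(X_j)=0$. For any index $\alpha$, this gives
$$E\{G_j^\rho F(\alpha^{\mathrm T}X)\}=(\alpha_j-\rho\alpha_1)\int_0^1E\{u_j(X_j)^2F'(T_s)\}\,ds,\tag{A.4}$$
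where
$$T_s=\alpha_1U+\sum_{l\ne1,j}\alpha_lX_l+(\alpha_j-\rho\alpha_1)\{m_j+s(X_j-m_j)\}.$$

**Proof of (b).** Put $\rho_j=\alpha_j/\alpha_1$, $G_j=G_j^{\rho_j}$ and $b_j=\alpha_{0j}-\rho_j\alpha_{01}$ for $j\ge2$. Then $\sum\rho_j^2\le3$ and $\alpha_0-(\alpha_{01}/\alpha_1)\alpha=(0,b)$. Since both indices are unit vectors, $\|\alpha-\alpha_0\|\le2\|b\|$.

Let $\Psi(v)=\int_0^R\phi(y-v)\,dy$, with a constant $R$ to be chosen. By (A.4), $E\{G_j\Psi(g)\}=0$. Next apply (A.4) with the index $\alpha_0$ and $F=\Psi\circ f_0$. We have
$$F'\ge\phi(f_0)/L-L\phi(f_0-R).$$
Under the probability measure weighted by $u_j(X_j)^2$, the variable $f_0(T_s)$ has second moment at most a constant $C_2$. Under that measure, $E\phi(f_0)\ge\phi(\sqrt{C_2})$ and $E\phi(f_0-R)\le\phi(R/2)+4C_2/R^2$. For a large enough constant $R$, it follows that
$$\int_0^RE(G_j\Delta_y)\,dy=b_j\lambda_j,\qquad\text{with }\lambda_j\ge c.\tag{A.5}$$

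The function $G=\sum_jb_jG_j$ has interactions of order at most two. By Lemma 1,
$$|E(G\Delta_y)|=\big|E^y(G_S\Delta_{y,S})+E^y\{(G-G_S)\Delta_y\}\big|\le\|G\|_2\big\{\sqrt{V(y)}+\sqrt{2\varepsilon}\,\|\Delta_y\|_2\big\}.$$
Integrate over $[0,R]$ and use (A.1)–(A.3) and (A.5). The result is $c\|b\|^2\le C\|b\|(H+\varepsilon^{(\beta+1)/2})$, which proves (b).

**Proof of (c).** Under MCAR, use $\tilde G=\sum_jb_j1\{1,j\in S\}G_j$. It is a function of $(S,X_S)$, so (A.3) gives
$$|E^y(\tilde G\Delta_y)|=|E^y(\tilde G\Delta_{y,S})|\le C\|b\|\sqrt{V(y)}.$$
Since $\Pr(1,j\in S)\ge1/2$, equation (A.5) gives $\int_0^RE^y(\tilde G\Delta_y)\,dy\ge c\|b\|^2$. By (A.1), $\|b\|\le CH$.

For $\pi\in\mathrm{SEQ}(\varepsilon)$, let $e_j\ge1-\varepsilon$ be the conditional probability with which $X_j$ was to be observed. Retain each observed $X_j$ with probability $(1-\varepsilon)/e_j$. The indicators of the retained covariates are then independent Bernoulli$(1-\varepsilon)$ variables, independent of $(X,Y)$. This thinning is a Markov kernel on the observed data and does not involve $\theta$. It cannot increase Hellinger distance, so the MCAR case applies. $\square$

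### Appendix B: Proof of Theorem 2

We use Theorem 2.1 of Ghosal et al. (2000), in the finite-sample form given by their Theorem 7.1 and Lemma 8.1. Suppose that a model for independent, identically distributed observations has Hellinger $\delta$-entropy at most $Cn\delta^2$. Suppose also that the prior gives mass at least $e^{-Cn\delta^2}$ to the set where the first two moments of the log-likelihood ratio are at most $C\delta^2$. Then $\{H>M\delta\}$ has expected posterior probability at most $M/(n\delta^2)$, where $M$ depends only on $C$. We may assume $\delta_n\le1$.

*Entropy.* Unit linear forms in $X$ are uniformly sub-Gaussian. Changing $\alpha$ by $\delta$ therefore changes $g$ by at most $C\delta$ in $L_4(\nu)$. Values of the link outside $|t|\le C\sqrt{\log n}$ contribute at most $1/n$ in that norm. On each unit interval inside this range, the links have supremum-norm $\delta$-entropy at most $C\{\delta^{-1/\beta}+\log(n/\delta)\}$ (Kolmogorov and Tikhomirov, 1961).

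Hence $\Theta$ has a $\delta_n$-net for $\|\cdot\|_4$ whose log-cardinality is at most $Cn\delta_n^2$. The uniform prior on this net satisfies (3.1) everywhere. The mechanism is a Markov kernel that does not involve $\theta$, so $H_\pi$ is bounded by the $L_2(\nu)$ distance between regression functions. The Hellinger entropy bound follows.

*Prior mass.* Let $\ell=\log(dP_{\theta_0,\pi}/dP_{\theta,\pi})$. By data processing, $E_0\ell\le\|g-g_0\|_2^2/2$. The ratio $e^{-\ell}$ is the conditional expectation of its full-data counterpart, and $v\mapsto(\log v)^21\{v<1\}$ is convex. Thus
$$E_0\ell_+^2\le\|g-g_0\|_2^2+\|g-g_0\|_4^4/4.$$
The inequality $\log v\le2(\sqrt v-1)$ gives $E_0\ell_-^2\le4H_\pi^2$. So (3.1) supplies the required prior mass.

The set $\{H_\pi>M\delta_n\}$ therefore has expected posterior probability at most $M/(n\delta_n^2)$. Theorem 1 gives all three claims, after enlarging $M$. $\square$

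### Appendix C: Proof of Theorem 3

In this appendix $i=\sqrt{-1}$, constants may depend on $\gamma$, and $n$ is sufficiently large. The symbol $\Lambda$ denotes a constant times a fixed power of $\log n$, and it may change from line to line. Set
$$J=\lceil n^\gamma\rceil,\qquad k=\lceil7/\gamma\rceil,\qquad D=n^4,\qquad N=\lceil2/\varepsilon\rceil,$$
$$\omega=2\sqrt{(k+3)N},\qquad A=\tfrac12\omega^{-\beta},\qquad\zeta=A/(\omega J^4).$$
Then $N\ge J^9$ and $DJ^{-k}\le n^{-3}$.

#### C.1 The two parameters

Form disjoint *groups* of $N$ binary covariates each. Group $h$ has an angle $\vartheta_h$, and all its members have coefficient $\vartheta_h/\omega$ in both indices. The groups are:

1. $k+1$ groups with angle $\pi/(2m)$, for each $m=2,\dots,J$;
2. $k+1$ groups with angle $\pi2^{-l}$, for each $l=2,\dots,l_1$, where $l_1=\lceil\log_2D\rceil+1$;
3. one group with angle $\pi/2-J^{-3}$.

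There are $Q\le CJ$ groups, and $\sum_h\vartheta_h^2\le3k+6$ and $\sum_h\vartheta_h\le\Lambda$.

Take $2N$ further binary covariates $z=(z_1,\dots,z_{2N})$, arranged in $N$ consecutive pairs. In $\alpha^+$, the two members of each pair have coefficients $(\pi/4+\zeta)/\omega$ and $(\pi/4-\zeta)/\omega$. In $\alpha^-$, these two coefficients are exchanged.

We have used at most $CJN<p$ covariates, and their squared coefficients sum to at most $3/4$. Give the remaining binary covariates coefficient zero. Choose the common coefficient $\alpha_1\ge1/2$ so that both indices have unit length.

Let $f^\pm(t)=t\pm A\sin(\omega t)$. Then $\theta^\pm=(f^\pm,\alpha^\pm)\in\Theta^\uparrow$, and
$$\|\alpha^+-\alpha^-\|=2\zeta\sqrt{2N}/\omega\ge cn^{-4\gamma}\varepsilon^{(\beta+1)/2}.$$
Write $T^\pm=(\alpha^\pm)^{\mathrm T}x$. For every $x$,
$$|T^+-T^-|\le4N\zeta/\omega\le AJ^{-4}\le\omega^{-1}J^{-4}.\tag{C.1}$$
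Thus $g^+-g^-=2A\sin(\omega T^+)+O(AJ^{-4})$. Since $X_1$ is normal and $\alpha_1\ge1/2$, we have $E\sin^2(\omega T^+)\ge1/4$. Therefore $d(g^+,g^-)\ge A/2\ge c\varepsilon^{\beta/2}$.

It remains to construct the mechanism. Every incomplete pattern will delete exactly one member of each group and at most one of the $z_j$.

#### C.2 Removing the higher harmonics

**Lemma 3.** *Let $\xi_h$ be independent signs with $|E\xi_h|\le J^{-2}$ for all groups except possibly one. Put $U=\sum_h\vartheta_h\xi_h/\omega$, and let $m$ be an integer with $2\le|m|\le D$. Suppose that*
$$|F^{(\ell)}(v)|\le C(|m|\omega/J^2)^\ell\qquad\text{for }0\le\ell\le k\text{ and }|v|\le\sum_h\vartheta_h/\omega.$$
*Then $|E\{F(U)e^{im\omega U}\}|\le C'J^{-k}$.*

*Proof.* By conjugation we may take $m>0$. We first find $k$ disjoint subsums $U_1,\dots,U_k$ of $U$, avoiding the exceptional group, such that
$$m\omega|U_j|\le\pi J,\qquad|Ee^{im\omega U_j}|\le2/J.\tag{C.2}$$

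If $m\le J$, let each $U_j$ consist of one group with angle $\pi/(2m)$. The expectation in (C.2) then has modulus $|E\xi_h|$.

If $m>J$, choose $l_0\ge2$ with $J/4\le m2^{-l_0}<J/2$. Let each $U_j$ use one group of each angle $\pi2^{-l}$, for $l_0\le l\le l_1$. The first bound in (C.2) follows by summing a geometric series. For fair signs, the expectation has modulus
$$\Big|\prod_{l=l_0}^{l_1}\cos(m\pi2^{-l})\Big|=\frac{|\sin(m\pi2^{1-l_0})|}{2^{l_1-l_0+1}\sin(m\pi2^{-l_1})}\le\frac1{4m2^{-l_0}}\le\frac1J.$$
The biases of the signs change this product by at most $l_1J^{-2}\le1/J$. This proves (C.2).

Let $U_0=U-U_1-\dots-U_k$. Expand $F$ about $U_0$ to degree $k-1$. By (C.2), the remainder is $O(J^{-k})$. A monomial of degree $\ell$ in $U_1,\dots,U_k$, together with its coefficient, is $O(J^{-\ell})$. At least $k-\ell$ of the $U_j$ do not occur in it. By independence, each of these contributes a factor of at most $2/J$ to the expectation. Every term is therefore $O(J^{-k})$. $\square$

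#### C.3 The observed likelihood difference

Fix $y$ and put $\Delta=\phi(y-g^+)-\phi(y-g^-)$. Delete one member of each group. Let $s$ be the contribution to the index from $X_1$ and the remaining group members. Let $t^\pm$ be $s$ plus the contribution of $z$ under $\alpha^\pm$. Then $T^\pm=t^\pm+U$, and integrating out the deleted covariates means averaging over $U$ with fair signs.

Expand in a Fourier series,
$$\phi(u-A\sin v)=\sum_{m\in\mathbb Z}F_m(u)e^{imv}.$$
The derivatives of $F_m$ of any fixed order are bounded uniformly in $m$. Two integrations by parts give $|F_m|\le C/m^2$ for $m\neq0$. Moreover,
$$\Delta=\sum_m\big\{F_m(y-T^+)e^{im\omega T^+}-(-1)^mF_m(y-T^-)e^{im\omega T^-}\big\}.$$
Apply Lemma 3 for $2\le|m|\le D$ and the bound $C/m^2$ for $|m|>D$. The average of $\Delta$ over $U$ is then
$$\Gamma+\operatorname{Re}Z+O(n^{-3}),\tag{C.3}$$
where
$$\Gamma=a_0(y-t^+)-a_0(y-t^-),\qquad Z=a_1(y-t^+)e^{i\omega t^+}+a_1(y-t^-)e^{i\omega t^-},$$
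$$a_0(u)=EF_0(u-U),\qquad a_1(u)=2E\{F_1(u-U)e^{i\omega U}\}.$$

We next show that $a_1$ does not vanish on the relevant range. This is the purpose of the last group. Define
$$r=\prod_h\cos\vartheta_h\asymp J^{-3},\qquad w=\omega^{-1}\sum_h\vartheta_h\tan\vartheta_h\asymp J^3/\omega.$$
Then $Ee^{i\omega U}=r$ and $E(Ue^{i\omega U})=irw$.

Let $|u|\le3\log n$, and recall that $|U|\le\Lambda/\omega$ and $A\le1/\omega$. Since $\sin^2v$ has no first harmonic, Taylor expansion in $A$ gives
$$F_1^{(\ell)}(u)=(iA/2)\phi^{(\ell+1)}(u)+O(\Lambda A^3\phi(u)).$$
A further expansion in $U$ gives, for $0\le\ell\le k$,
$$a_1^{(\ell)}(u)=iAr\{\phi^{(\ell+1)}(u)-iw\phi^{(\ell+2)}(u)\}+O(\Lambda A\omega^{-2}\phi(u)).$$
Similarly, $a_0^{(\ell+1)}(u)=\phi^{(\ell+1)}(u)+O(\Lambda\omega^{-1}\phi(u))$.

Put $B(u)=\phi(u)(|u|+w)$. Since $w\log n\to0$, we have
$$|\phi'(u)-iw\phi''(u)|=\phi(u)\,|u+iw(u^2-1)|\asymp B(u),$$
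and $B$ changes by at most a constant factor over distances at most $w$. Using $rw\asymp1/\omega$, we obtain, for $1\le\ell\le k$,
$$|a_1|\asymp ArB,\qquad|a_1^{(\ell)}|\le\Lambda ArB/w,\qquad|a_0'|\le CB,\qquad|a_0^{(\ell+1)}|\le\Lambda B/w.\tag{C.4}$$

From now on we work where $|y-t^+|\le2\log n$, and $B$ means $B(y-t^+)$. Call a function of $(s,z)$ *slow of size $R$* if its $\ell$th derivative in $s$ is bounded by $CR(\omega/J^2)^\ell$ for $0\le\ell\le k$. By the product and chain rules, sizes multiply under products. They divide under quotients, provided the modulus of the denominator is at least a constant times its size. Because $\Lambda/w\le\omega/J^2$, the bounds (C.4) show that $e^{-i\omega s}Z$ is slow of size $ArB$.

#### C.4 Cancelling the first harmonic

Pass from $\alpha^+$ to $\alpha^-$ by exchanging the coefficients of one pair at a time. This writes $\Gamma$ as a sum of $N$ differences. The $l$th difference vanishes when $z_{2l-1}=z_{2l}$, and it changes sign when these two values are exchanged. It therefore equals $z_{2l-1}-z_{2l}$ times a function that involves neither value. Consequently
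$$\Gamma=\sum_{j=1}^{2N}z_jq_j,\qquad\text{where }q_j\text{ does not depend on }z_j.\tag{C.5}$$
Each $q_j$ is half the difference of $a_0$ at two points that are $4\zeta/\omega$ apart and within $O(1/\omega)$ of $y-t^+$. By (C.4), $q_j$ is slow of size $\zeta B/\omega$. Hence $\Gamma$ and $Nq_j$ are slow of size
$$\zeta\omega B\asymp ArB/J.\tag{C.6}$$

For $1\le j\le2N$, write
$$\Gamma=\Gamma_j+z_j\Gamma_j^*,\qquad Z=Z_j+z_jZ_j^*,$$
where the four new functions do not depend on $z_j$. Put $\Gamma_0=\Gamma$ and $Z_0=Z$. We say that a pattern has *type* $j\ge1$ if it also deletes $z_j$, and type $0$ if all of $z$ is observed. By (C.3), a pattern $S$ of type $j$ has
$$\Delta_S=\Gamma_j+\operatorname{Re}Z_j+O(n^{-3}).\tag{C.7}$$

Set $\mu_0=1/2$ and $\mu_j=1/(4N)$ for $j\ge1$. For $j\ge1$, define a complex number $v_j$ by the two real linear equations
$$\operatorname{Re}(v_j\overline{Z_j})=-\Gamma_j,\qquad\operatorname{Re}(v_j\overline{Z_j^*})=-\Gamma_j^*+q_j/\mu_j.\tag{C.8}$$
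To see that they have a unique solution, let $t_j$ be $t^+$ without the contribution of $z_j$. The coefficient of $z_j$ is $(\pi/4\pm\zeta)/\omega$, so (C.1) and (C.4) give
$$Z_j=\sqrt2\,a_1(y-t_j)e^{i\omega t_j}\{1+O(J^{-2})\},\qquad Z_j^*=\sqrt2\,a_1(y-t_j)e^{i\omega t_j}\{i+O(J^{-2})\}.$$
The determinant of (C.8) thus has modulus of order $(ArB)^2$. The solution $v_j$ does not depend on $z_j$. By Cramer's rule and (C.6), $e^{-i\omega s}v_j$ is slow of size $1/J$.

Define $v_0=-\mu_0^{-1}\sum_{j\ge1}\mu_jv_j$. Then $e^{-i\omega s}v_0$ is also slow of size $1/J$. For $j\ge1$, equations (C.8) give $\operatorname{Re}(v_j\overline Z)=-\Gamma+z_jq_j/\mu_j$. Summing and using (C.5),
$$\mu_0\operatorname{Re}(v_0\overline Z)=(1-\mu_0)\Gamma-\sum_{j\ge1}z_jq_j=-\mu_0\Gamma.$$
We have therefore obtained the exact identities
$$\sum_{j=0}^{2N}\mu_jv_j=0,\qquad\operatorname{Re}(v_j\overline{Z_j})=-\Gamma_j\quad(0\le j\le2N).\tag{C.9}$$

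#### C.5 The pattern weights

For $0\le j\le2N$, define real numbers $\psi_j$ (modulo $2\pi$), $\kappa_j,\tau_j,\sigma_j,\lambda_j$ by
$$e^{i\psi_j}=Z_j/|Z_j|,\qquad\kappa_j-i\tau_j=v_je^{-i\psi_j},\qquad\sigma_j=\arccos\kappa_j,\qquad\lambda_j=\tau_j/\sin\sigma_j.$$
Since $|v_j|\le C/J$, these are well defined and $|\lambda_j|\le1$. Let
$$K_D(v)=\sum_{|m|\le D}\Big(1-\frac{|m|}{D+1}\Big)e^{imv}=\frac{\sin^2\{(D+1)v/2\}}{(D+1)\sin^2(v/2)}$$
be the Fejér kernel, and put
$$W_j=\frac{1+\lambda_j}2K_D(\psi_j-\sigma_j)+\frac{1-\lambda_j}2K_D(\psi_j+\sigma_j).$$
The weight $W_j$ is nonnegative, and it depends only on values observed under a pattern of type $j$. We need two further properties.

First, $W_j$ is concentrated near the zeros of the likelihood difference. By (C.9),
$$\Gamma_j+\operatorname{Re}Z_j=|Z_j|(\cos\psi_j-\cos\sigma_j).$$
For either sign, $|\cos\psi-\cos\sigma|\le2|\sin\{(\psi\mp\sigma)/2\}|$. Also $K_D(v)\sin^2(v/2)\le1/D$ and $|Z_j|\le C$. Therefore
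$$W_j(\Gamma_j+\operatorname{Re}Z_j)^2\le Cn^{-4}.\tag{C.10}$$

Second, since $\kappa_j\cos\psi_j+\tau_j\sin\psi_j=\operatorname{Re}v_j$, we have
$$W_j=1+\frac{2D}{D+1}\operatorname{Re}v_j+\sum_{2\le|m|\le D}F_{j,m}(s)e^{im\omega s},\tag{C.11}$$
where
$$F_{j,m}=\Big(1-\frac{|m|}{D+1}\Big)\sum_\pm\frac{1\pm\lambda_j}2\big\{e^{i(\psi_j-\omega s\mp\sigma_j)}\big\}^m.$$
The expressions in braces have modulus one. They and $\lambda_j$ are slow of size one. Hence $|F_{j,m}^{(\ell)}|\le C(|m|\omega/J^2)^\ell$ for $\ell\le k$, as Lemma 3 requires.

#### C.6 The mechanism

Let $\bar x_h$ be the mean of the covariates in group $h$. Call $(x,y)$ *good* if
$$\max_h|\bar x_h|\le J^{-2}/2\quad\text{and}\quad|y-T^+|\le\log n.$$
Call it *nearly good* if these inequalities hold with $J^{-2}$ and $\log n+1$ on the right.

For a pattern $S$ of type $j$, set
$$\pi_S(x_S,y)=(1-n^{-2})N^{-Q}\mu_jW_j$$
if some completion of $(x_S,y)$ is good, and set $\pi_S(x_S,y)=0$ otherwise. Give all other incomplete patterns probability zero, and give the remaining probability to the complete case. Each $\pi_S$ is a function of the observed values. We must check that the remaining probability is nonnegative and that the second condition in (2.2) holds.

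Suppose that some incomplete pattern has positive probability at $(x,y)$. Then $(x,y)$ differs from a good point in at most one coordinate of each group and one coordinate of $z$. It is therefore nearly good, and it suffices to check nearly good points.

Fix such a point. Choose the deleted member of each group uniformly and independently, and denote the average over these choices by $E_*$. The deleted values are independent signs with means $\bar x_h$. The quantity $s$ is a fixed number minus the corresponding sum $U$, and $|y-t^+|\le2\log n$ over the whole range of $U$. By (C.11), Lemma 3 and the first identity in (C.9),
$$E_*\sum_j\mu_jW_j=1+O(n^{-3}),\qquad E_*W_j\le2.\tag{C.12}$$

The incomplete patterns thus have total probability at most $(1-n^{-2})(1+Cn^{-3})\le1$. At a good point no pattern is excluded, so their total probability is at least $1-2n^{-2}$.

By (C.12), the probability of deleting $z_j$ is at most $2\mu_j\le\varepsilon$. Lemma 3 allows one exceptional group, so (C.12) also holds conditionally on deleting a specified member of one group. That member is therefore missing with probability at most $2/N\le\varepsilon$. No other covariate is ever missing. Hence $\pi\in\mathrm{MAR}(\varepsilon)$.

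#### C.7 The total variation distance

We have
$$2\|P_{\theta^+,\pi}-P_{\theta^-,\pi}\|_{\mathrm{TV}}=\iint\sum_S\pi_S|\Delta_S|\,dy\,d\nu.$$

The complete case contributes at most the sum of its probabilities under the two parameters. By Hoeffding's inequality and the normal tail bound, under either parameter $(X,Y)$ fails to be good with probability at most
$$2Q\exp\{-N/(8J^4)\}+2\exp\{-(\log n-1)^2/2\}\le n^{-2}.$$
This contribution is therefore at most $6n^{-2}$.

For the incomplete patterns, (C.7) and (C.10) give $\sum_S\pi_S\Delta_S^2\le Cn^{-4}$ at every nearly good point. By the Cauchy–Schwarz inequality, $\sum_S\pi_S|\Delta_S|\le Cn^{-2}$ there. The sum is zero at all other points. For each $x$, the nearly good values of $y$ lie in an interval of length $2\log n+2$. Integration gives the bound $Cn^{-2}\log n$. $\square$

### Appendix D: Proof of Theorem 4

*The parametric lower bound.* Both classes contain the mechanism that deletes nothing. Take $f(t)=t$ and $\alpha_j=\pm c_1/\sqrt n$ for $j\ge2$. The Varshamov–Gilbert bound gives at least $2^{(p-1)/8}$ such indices with mutual distances of order $c_1\sqrt{p/n}$. Since fourth moments of unit linear forms are bounded, their regression functions are separated by the same order in $d$. The Kullback–Leibler divergences between the sample laws are at most $2c_1^2p$. For small $c_1$, Fano's inequality shows that each minimax error is at least $c\sqrt{p/n}$ (Tsybakov, 2009, Chapter 2).

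*The upper bound under MCAR.* With $G_j^\rho$ from Appendix A, let
$$U_j(\rho)=\frac1n\sum_{l=1}^n1\{1,j\in S_l\}\,Y_l\,G_j^\rho(X_{l1},X_{lj}),$$
and let $\hat\rho_j$ minimize $|U_j|$ over $[-2,2]$. Put $\rho_j=\alpha_j/\alpha_1$. By (A.4) with $F=f$, we have $EU_j(\rho_j)=0$ and $|EU_j(\rho)|\ge c|\rho-\rho_j|$.

Writing $\tilde U_j=U_j-EU_j$, we obtain
$$|\hat\rho_j-\rho_j|^2\le C\sup_{|\rho|\le2}\tilde U_j(\rho)^2\le C\int_{-2}^2\{\tilde U_j(\rho)^2+\tilde U_j'(\rho)^2\}\,d\rho.$$
The right side has expectation at most $C/n$. Normalizing $(1,\hat\rho_2,\dots,\hat\rho_p)$ gives an estimator with $E\|\hat\alpha-\alpha\|^2\le Cp/n$. Markov's inequality completes the MCAR claim.

*The upper bounds under MAR.* Estimate each target by the centre of a ball of posterior probability at least $3/4$ whose radius is nearly minimal. This estimator attains the rates of Theorem 2. Since $b<a$ and $\beta\ge1$,
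$$\frac12\min\{1-a,\ b(\beta+1)\}\le\frac{\beta+1}{2\beta+4}\le\frac\beta{2\beta+1}.$$
The second term of $\delta_n$ therefore affects neither exponent.

*The lower bounds under MAR.* If $b>0$, apply Theorem 3 with $b_0=\min(b,a-b)/2$ and any sufficiently small $\gamma>0$. The two laws of the whole sample have total variation distance $O(n^{-1}\log n)$. Under one of them, any estimator errs by at least half the separation with probability at least $1/2-o(1)$. This holds even if the estimator is given their common mechanism. Letting $\gamma\downarrow0$ and using the parametric lower bound gives the stated exponents.

If $b=0$, then $\mathrm{MAR}(\varepsilon_0)$ contains $\mathrm{MAR}(\varepsilon_0n^{-b'})$ for every $b'\in(0,a)$. Apply the previous case and let $b'\downarrow0$. $\square$
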